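\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{framework}{Framework}

\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\cut}{\operatorname{cut}}
\newcommand{\negm}{\operatorname{neg}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\density}[1]{\mathrm{D}(#1)}
\newcommand{\herm}[1]{\mathrm{Herm}(#1)}
\newcommand{\lin}[1]{\mathrm{L}(#1)}
\newcommand{\PPT}{\mathrm{PPT}}
\def\X{\mathcal{X}}
\def\Y{\mathcal{Y}}
\def\Z{\mathcal{Z}}
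\def\K{\mathcal{K}}
\def\R{\mathcal{R}}
\def\C{\mathcal{C}}

\begin{document}

\title{\bf Size--Width Tradeoffs for the Equilibrium Value Framework:\\
Partial Transpose and Three No-Signaling Provers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we prove unconditional limits on Wu's equilibrium value
framework. The framework approximates a semidefinite program (SDP) in NC when
the loss matrices of an associated penalty game have polylogarithmic norm, or
\emph{width}. For a partial trace constraint, width $O(1/\varepsilon)$ gives
additive error $\varepsilon$. We show that the partial transpose constraint
cannot be brought into this range even by rewriting the program with new
variables and constraints. We require that the constraints do not depend on the
objective and that inequalities carry Wu's trace norm penalty. Every such
formulation of the PPT states on $\mathbb{C}^d\otimes\mathbb{C}^d$, with
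matrices of order $D$ and a fixed error below $1/2$, has width
$\Omega(d/\mathrm{polylog}(dD))$. Width $O(d)$ is achievable with $D=O(d^2)$, so
the bound is tight up to polylogarithmic factors at quasi-polynomial size. A
similar tradeoff holds, at inverse polylogarithmic error, for the linear program
of three no-signaling provers.

Both sets have exact descriptions of polynomial size, so lower bounds on
extension complexity do not apply to them. Our main tool is a lifting theorem
which turns a positive semidefinite factorization of small norm into an
approximate Sherali--Adams certificate.
\end{abstract}

\section{Introduction}\label{sec:intro}

Many quantities in quantum complexity theory are values of semidefinite
programs (SDPs) of the form
\[
  h(R)=\max_{\omega\in F}\ip{R}{\omega}.
\]
Here $F$ is a compact convex subset of the set $\density{\X}$ of density
operators, describing what the provers can prepare, and $0\le R\le I$ is the
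verifier's measurement. The matrix multiplicative weight update
method~\cite{AK07} approximates some of these values in parallel. This is how
two-message, and then general, quantum interactive proofs were placed in
PSPACE~\cite{JUW09,JJUW11}.

Wu~\cite{Wu10} organized such algorithms around a game. One player chooses a
density operator $\rho$. The other enforces a constraint $\Psi(\rho)\le B$ by
choosing $0\le\Pi\le I$ and charging $\ip{\Psi(\rho)-B}{\Pi}$. If $\rho$ has
order $D$ and the loss matrices have norm at most $r$, then
$O(r^2\log D/\delta^2)$ iterations give the equilibrium value to precision
$\delta$. The penalty must be heavy enough for this value to be close to
$h(R)$, and light enough for $r$ to be polylogarithmic. For a partial trace,
Uhlmann's theorem reconciles the two demands. Gutoski and Wu~\cite{GW13}
extended this to chains of partial traces, and Liu's theorem
$\mathrm{QIP}(2)=\mathrm{PSPACE}$~\cite{Liu26} shows how expressive even one
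such constraint is.

Wu asked which other constraints the framework can handle. His reason to expect
a limit was that general SDPs may not be solvable in NC. An unconditional answer
needs more than a bad example for one penalty, because a badly conditioned SDP
may become well conditioned once it is rewritten with auxiliary variables. We
therefore study the following model, which includes the rewriting.

\begin{framework}\label{fw}
Let $\R$ be a nonempty set of operators $0\le R\le I$ on $\X$. A
\emph{formulation} of $(F,\R)$ consists of a Hermiticity preserving map
$\Psi:\lin{\Z}\to\lin{\Y}$, an operator $B\in\herm{\Y}$, a compact convex set
$\K\subset\herm{\Z}$ containing $0$, and two arbitrary maps
$\omega\mapsto\rho_\omega\in\density{\Z}$ and $R\mapsto A_R\in\herm{\Z}$, such
that
\[
 \Psi(\rho_\omega)\le B,\qquad \ip{K}{\rho_\omega}=0,\qquad
 \ip{A_R}{\rho_\omega}=\ip{R}{\omega}
\]
for all $\omega\in F$, $K\in\K$ and $R\in\R$. With
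$T=\{\Pi:0\le\Pi\le I_\Y\}$, its equilibrium value and loss matrices are
\begin{align*}
 \mu(R)&=\max_{\rho\in\density{\Z}}\ \min_{\Pi\in T,\,K\in\K}\
   \ip{A_R}{\rho}-\ip{\Psi(\rho)-B}{\Pi}-\ip{K}{\rho},\\
 N_R(\Pi,K)&=\Psi^*(\Pi)-\ip{B}{\Pi}I+K-A_R .
\end{align*}
Its \emph{size} is $D=\dim\Z+\dim\Y$. It has \emph{width} $r\ge1$ if all loss
matrices have operator norm at most $r$, and \emph{error} $\varepsilon$ if
$\mu(R)\le h(R)+\varepsilon$ for all $R\in\R$. It is \emph{plain} if
$\K=\{0\}$.
\end{framework}

Note that $\mu(R)\ge h(R)$ always holds. Plain formulations are the penalty
games of~\cite[Framework~2]{Wu10} for a linear objective, with the weight of the
penalty absorbed into $\Psi$ and $B$. The set $\K$ lets equality constraints be
penalized in any norm at all. When
$F=\{\omega:\tr_{\mathcal M}\omega=\sigma\}$, take
$\Psi=\alpha\tr_{\mathcal M}$ and $B=\alpha\sigma$. A state whose marginal has
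trace distance $s$ from $\sigma$ is within $\sqrt{2s}$ of $F$~\cite{Wu10}, and
$\sqrt{2s}-\alpha s\le1/(2\alpha)$. Hence width $1+1/(2\varepsilon)$ gives error
$\varepsilon$ in every dimension.

Our main result concerns the partial transpose $\Gamma$ on
$\X=\mathbb{C}^d\otimes\mathbb{C}^d$. Let
$\PPT_d=\{\omega\in\density{\X}:\omega^\Gamma\ge0\}$. The only objectives we
need are swap tests twisted by signs. They form the set $\R_d$ of projections
\begin{equation}\label{eq:swap}
 R_x=\frac{I-W_x}{2},\qquad W_x=\sum_{i,j}x_ix_j\ket{ij}\bra{ji},\qquad
 x\in\{\pm1\}^d .
\end{equation}

\begin{theorem}\label{thm:ppt}
For every $0<\varepsilon<1/2$ there are $c,C>0$ such that, for all $d\ge2$,
every formulation of $(\PPT_d,\R_d)$ with error $\varepsilon$, size $D$ and
width $r$ satisfies
\[
  r\ \ge\ \frac{c\,d}{(\log dD)^{C}} .
\]
\end{theorem}

In particular, the condition $r=\mathrm{polylog}(D)$ of Wu's NC theorem forces
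$D\ge\exp(d^{\Omega(1)})$. The restriction on $\varepsilon$ is necessary for
these objectives, since $h(R_x)=1/2$. The dependence on $d$ is optimal.

\begin{theorem}\label{thm:upper}
$(\PPT_d,\R_d)$ has a plain formulation with error $0$, size $d^2+d$ and width
$d/2+1$. For the set of all objectives $0\le R\le I$, the set $\PPT_d$ has a
formulation (not plain) with error $0$, size $2d^2+1$ and width $2d+4$.
\end{theorem}

Linear programs can also be out of reach. Ito~\cite{Ito10} gave a parallel
approximation of the no-signaling value of two-prover games. For three provers
we obtain the following bound, at a precision within the inverse
polylogarithmic range of~\cite{Wu10}.

\begin{theorem}\label{thm:ns}
Let $b$ be a sufficiently large multiple of $3$. There is an explicit question
distribution for three provers, with at most $2^{4b}$ questions and answers
each, that has the following property. Let $F_b$ be the polytope of
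distributions of the verifier's view under no-signaling strategies (see
Section~\ref{sec:ns}). Every formulation of $F_b$ for all $0/1$ objectives with
error $1/(64b^2)$ has $\log D>2^{b/6}$ or $r\ge2^{b/4}$.
\end{theorem}

To our knowledge, no earlier result excludes formulations of small width for a
set which has a small SDP. Klein and Young~\cite{KY15} bound the number of
iterations of Dantzig--Wolfe type algorithms in terms of the width of a given
program, which leaves open whether rewriting reduces the width. The theory of
extended formulations~\cite{Yan91,GPT13,FMPTW15} does allow rewriting. The size
bounds of Lee, Raghavendra and Steurer~\cite{LRS15} have recently been made
nearly exponential for approximate constraint satisfaction~\cite{KL26}, and
have been carried over to separable states~\cite{HNW19,GHR26}. These theorems
bound the size whatever the width, so no such theorem can hold for $\PPT_d$ or
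$F_b$. Norms of factors enter that theory through the rescaling theorem
of~\cite{BDP15}, which makes them polynomial in the size. Our results show that
this cannot be improved to polylogarithmic, even for bounded objectives and
with a quasi-polynomial increase in size. The closest result in quantum
information is the no-disentanglers theorem of Bostanci et al.~\cite{BGH26},
which concerns channels whose image approximates the separable states. A
channel is a formulation without constraints (Section~\ref{sec:variants}).

Our proofs rest on a lifting theorem, Theorem~\ref{thm:lift}. It is known that
small \emph{nonnegative} factorizations of pattern matrices give sums of
nonnegative juntas, that is, Sherali--Adams
certificates~\cite{CLRS16,GLMWZ16,KMR17}, while small \emph{semidefinite}
factorizations give sums of squares~\cite{LRS15}. We follow the plan of these
papers, and show that semidefinite factorizations of \emph{small norm} fall on
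the Sherali--Adams side. The new step is a decomposition of a random average of
positive matrices whose negative part is of second order in the fluctuation
(Lemma~\ref{lem:split}). This is what gives the sharp power of $d$. The PPT
constraint captures the eigenvalue bound on cuts, which Sherali--Adams
misses~\cite{CMM09}, and Theorem~\ref{thm:ppt} follows.

Section~\ref{sec:prelim} states the tools, whose proofs are in
Appendix~\ref{app}. Section~\ref{sec:ppt} treats the PPT case and
Section~\ref{sec:ns} the no-signaling case. Section~\ref{sec:concl} lists open
problems.

Two features of the model should be kept in mind. First, the constraints and
the encoding $\rho_\omega$ may not depend on $R$. Nothing is required to be
efficiently computable, so otherwise $h(R)$ could be written into the program.
Second, inequalities are penalized through Wu's set $T$. Some restriction is
needed here too: if the second player could choose among all bounded valid
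inequalities, every $F$ would have constant width, and a best response would be
the original separation problem. Our theorems are lower bounds for
Framework~\ref{fw}, and do not assert that any problem lies outside NC.

\section{Preliminaries}\label{sec:prelim}

We write $\ip{X}{Y}=\tr X^*Y$ and $\norm{X}$ for the operator norm. A Hermitian
operator has positive and negative parts $X_\pm\ge0$, with $X=X_+-X_-$. We put
$[n]=\{1,\dots,n\}$, and $\log$ has base $2$.

\subsection{Useful Lemmas on Factorizations and Local Distributions}

The first lemma is the usual passage from formulations to
factorizations~\cite{Yan91,GPT13,FMPTW15}, with the norms recorded.

\begin{lemma}\label{lem:factor}
Given a formulation of $(F,\R)$ with size $D$ and width $r$, there are matrices
$\sigma_\omega\ge0$ $(\omega\in F)$ of order $D$ and trace at most $1$ with the
following property. Whenever $R\in\R$ and $\mu(R)\le\beta\le1$, there is a
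matrix $0\le P\le4rI$ such that
$\beta-\ip{R}{\omega}=\ip{P}{\sigma_\omega}$ for all $\omega\in F$.
\end{lemma}

\begin{definition}
A \emph{pseudo-distribution} is a function $\nu:\{\pm1\}^m\to\mathbb{R}$ with
$\sum_z\nu(z)=1$ whose moments $\sum_z\nu(z)\prod_{v\in J}z_v$ lie in $[-1,1]$
for all $J\subseteq[m]$. We write $\nu[f]=\sum_z\nu(z)f(z)$. The marginal on $J$
is $\nu_J$, and its negative mass is
$\negm_J(\nu)=(\norm{\nu_J}_1-1)/2$.
\end{definition}

By Fourier inversion all values of $\nu_J$ lie in $[-1,1]$, so
$\norm{\nu_J}_1\le2^{|J|}$. For a graph on $[m]$, let $\cut(z)$ be the fraction
of edges $\{u,v\}$ with $z_u\ne z_v$. The next lemma is essentially the Max-Cut
gap of Charikar, Makarychev and Makarychev~\cite{CMM09}. We include a proof
because we also need the eigenvalue condition.

\begin{lemma}\label{lem:graph}
For every $0<\eta<1$ there is $C_0$ such that the following holds for all
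integers $k\ge2$. There is a regular graph on $m\le k^{C_0}$ vertices, of degree
$\kappa\geq 1$, whose adjacency matrix satisfies $A_G\ge-\eta\kappa I$, and a
pseudo-distribution $\nu$ with $\nu[\cut]\ge1-\eta$ and $\negm_J(\nu)=0$ for all
$|J|\le k$.
\end{lemma}

\subsection{Lifting at Small Width}

Let $x\in\{\pm1\}^{m\times n}$ be a table of signs, and let
$S=(s_1,\dots,s_m)\in[n]^m$ point to one entry in each row. We write
$x_S=(x_{1,s_1},\dots,x_{m,s_m})$.

\begin{theorem}\label{thm:lift}
Let $\sigma_S\ge0$ $(S\in[n]^m)$ be matrices of order $D$ and trace at most
$1$, and assume
\begin{equation}\label{eq:cond}
  n\ge512\,m^2\ln(2Dn^m).
\end{equation}
There are weights $\pi^\pm(J)\ge0$ $(J\subseteq[m])$, depending only on these
matrices, such that $\pi=\pi^++\pi^-$ satisfies
\begin{equation}\label{eq:weights}
 \sum_J\pi(J)\le2,\qquad \sum_J\pi^-(J)\le\frac{32m^2}{n},\qquad
 \pi(J)\le D\,(4m)^{-|J|},
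\end{equation}
and the following holds. Suppose that $f:\{\pm1\}^m\to\mathbb{R}$ satisfies
$f(x_S)=\ip{P_x}{\sigma_S}$ for all $x$ and $S$, where $0\le P_x\le wI$. Then
\[
 f=\sum_J\,(g_J^+-g_J^-),\qquad 0\le g_J^\pm\le w\,\pi^\pm(J),
\]
where $g_J^\pm$ depends only on the coordinates in $J$. Consequently, for every
pseudo-distribution $\nu$ and integer $k\ge0$,
\begin{equation}\label{eq:main}
 -\nu[f]\ \le\ w\Big(\sum_{|J|\le k}\pi(J)\negm_J(\nu)
      +\frac{32m^2}{n}+D\,2^{-k}\Big).
\end{equation}
\end{theorem}

\section{PPT Case}\label{sec:ppt}

The SDP of this section is
\begin{align*}
 \text{maximize:}\quad&\ip{R}{\omega}\\
 \text{subject to:}\quad&\omega^\Gamma\ge0,\quad
    \omega\in\density{\mathbb{C}^d\otimes\mathbb{C}^d}.
\end{align*}
For the objectives in~\eqref{eq:swap} we have
$W_x^\Gamma=\sum_{i,j}x_ix_j\ket{ii}\bra{jj}\ge0$. Therefore
$\ip{W_x}{\omega}=\ip{W_x^\Gamma}{\omega^\Gamma}\ge0$ on $\PPT_d$, with equality
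at the product state $\ket{12}$. Thus $h(R_x)=1/2$.

\subsection{The Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:ppt}]
Put $\beta=1/2+\varepsilon$, $\eta=(1-\beta)/3$ and
$k=\lceil\log dD\rceil$. Take the graph $([m],E)$ and the pseudo-distribution
$\nu$ of Lemma~\ref{lem:graph}. If $d<2048m^4k$, then
$r\ge1>d/(2048m^4k)$, which is a bound of the required form. Otherwise put
$n=\lfloor d/m\rfloor\ge d/(2m)$. Since $\ln(2Dn^m)\le2mk$,
condition~\eqref{eq:cond} holds.

Label $mn$ of the basis vectors of $\mathbb{C}^d$ by the pairs
$(v,s)\in[m]\times[n]$. A table $x$ then defines an objective $R_x$, where
unused coordinates get the sign $+1$. Fix $S\in[n]^m$ and abbreviate
$\ket{(v,s_v)}$ to $\ket{v}$. Define the state
\[
 \omega_S=\frac{1}{(1+\eta)\kappa m}\Big(
   \sum_{\{u,v\}\in E}\big(\ket{uv}+\ket{vu}\big)\big(\bra{uv}+\bra{vu}\big)
   +\eta\kappa\sum_v\ket{vv}\bra{vv}\Big).
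\]
It is a diagonal symmetric state, a family whose partial transposes are
described in~\cite{TAQLS18}. Directly,
\[
 (1+\eta)\kappa m\;\omega_S^\Gamma=
 \sum_{\{u,v\}\in E}\big(\ket{uv}\bra{uv}+\ket{vu}\bra{vu}\big)
 +\sum_{u,v}(A_G+\eta\kappa I)_{uv}\ket{uu}\bra{vv}\ \ge\ 0,
\]
so $\omega_S\in\PPT_d$. With $z=x_S$, the term of the edge $\{u,v\}$ has inner
product $2z_uz_v$ with $W_x$, and $\bra{vv}W_x\ket{vv}=1$. Hence
\[
 \ip{W_x}{\omega_S}=\frac{1-2\cut(z)+\eta}{1+\eta},\qquad
 \ip{R_x}{\omega_S}=\frac{\cut(z)}{1+\eta}.
\]

Let $f=\beta-\cut/(1+\eta)$. By assumption $\mu(R_x)\le\beta$, so
Lemma~\ref{lem:factor} gives $f(x_S)=\ip{P_x}{\sigma_{\omega_S}}$ with
$0\le P_x\le4rI$. On the other hand,
\[
 \nu[f]\le\beta-\frac{1-\eta}{1+\eta}\le\beta-1+2\eta=-\eta .
\]
The sum in~\eqref{eq:main} vanishes and $D2^{-k}\le1/d$, so
\[
 \eta\le4r\Big(\frac{32m^2}{n}+\frac1d\Big)\le\frac{260\,r\,m^3}{d}.
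\]
Since $m\le k^{C_0}$, the theorem follows.
\end{proof}

\subsection{Matching Formulations}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
For the first claim take $\Z=\X$, $\Y=\mathbb{C}^d$, $\rho_\omega=\omega$,
$A_R=R$, $B=0$ and
\[
 \Psi(\rho)_{ij}=-\frac d2\,\bra{ii}\rho^\Gamma\ket{jj},
 \qquad\text{so that}\qquad
 \Psi^*(\Pi)=-\frac d2\sum_{i,j}\Pi_{ij}\ket{ij}\bra{ji}.
\]
Then $\Psi(\omega)\le0$ on $\PPT_d$. The matrix $\Psi^*(\Pi)$ has at most one
nonzero entry in each row and column, so its norm is at most $d/2$ and the
width is $d/2+1$. The choice $\Pi=xx^{\mathsf T}/d$ gives
$N_{R_x}(\Pi,0)=-W_x/2-R_x=-I/2$. Hence $\mu(R_x)\le1/2$.

For the second claim take $\Z=\X\oplus\X$, $\Y=\mathbb{C}$, $\Psi=0$, $B=0$,
$\rho_\omega=\frac12(\omega\oplus\omega^\Gamma)$, $A_R=2R\oplus0$ and
\[
 \K=\{H^\Gamma\oplus(-H):\ H\in\herm{\X},\ \norm{H},\norm{H^\Gamma}\le2d+2\}.
\]
This is a formulation of width $2d+4$. Fix $R$ and let $h=h(R)$. The maximally
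mixed state is strictly feasible, so SDP duality gives $P,Q\ge0$ with
$hI-R=P+Q^\Gamma$. For unit vectors $\phi,\psi$ we get
\[
 \bra{\phi\psi}P\ket{\phi\psi}+\bra{\phi\bar\psi}Q\ket{\phi\bar\psi}\le1 .
\]
Thus $P^{1/2}$ and $Q^{1/2}$ map product unit vectors into the unit ball. The
Schmidt coefficients of a unit vector sum to at most $\sqrt d$, so
$\norm{P},\norm{Q}\le d$. Put $H=hI-2Q$, for which $H^\Gamma=2P+2R-hI$. Then
$K=H^\Gamma\oplus(-H)$ lies in $\K$, and
$N_R(0,K)=(2P-hI)\oplus(2Q-hI)\ge-hI$. Hence $\mu(R)\le h$.
\end{proof}

\subsection{The Feasibility Version and Approximate Encodings}\label{sec:variants}

Wu's first framework tests a guess $c$ for the optimum. For the data of a plain
formulation, its value and loss matrices are
\[
 \lambda^\star(R,c)=\min_{\rho\in\density{\Z}}\ \max_{0\le p\le1,\,\Pi\in T}
   \ip{N(p,\Pi)}{\rho},\qquad
 N(p,\Pi)=p(cI-A_R)+\Psi^*(\Pi)-\ip{B}{\Pi}I .
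\]
A guess is refuted by showing that $\lambda^\star$ is positive.

\begin{cor}\label{cor:feas}
Fix $1/2<c<1$. Suppose that a plain formulation of $(\PPT_d,\R_d)$ of size $D$
satisfies $\lambda^\star(R_x,c)\ge\delta$ and $\norm{N(p,\Pi)}\le r$ for all
$x,p,\Pi$, where $0<\delta\le1\le r$. Then
$r/\delta=\Omega(d/\mathrm{polylog}(dD))$.
\end{cor}

\begin{proof}
Fix $R=R_x$. By the minimax theorem there are $p,\Pi$ with
$p(c-\ip{A_R}{\rho})+\ip{\Psi(\rho)-B}{\Pi}\ge\delta$ for all $\rho$. Taking any
$\rho=\rho_\omega$ shows that $p\ge\delta$. Divide $\Psi$ and $B$ by $\delta$.
In the new formulation, the strategy $\delta\Pi/p\in T$ shows $\mu(R)\le c$. Its
width is at most $r/\delta+\max_R\norm{A_R}\le3r/\delta$. Now apply
Theorem~\ref{thm:ppt}.
\end{proof}

At quasi-polynomial size, the number $16r^2\ln(\dim\Z)/\delta^2$ of iterations
prescribed in~\cite{Wu10} is therefore at least $d^2/\mathrm{polylog}(d)$.

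Framework~\ref{fw} asks that objective values be preserved exactly, but it also
covers approximate linear encodings. Suppose that $A_R=\Phi^*(R)$ for a linear
map $\Phi$, and that $\Phi(\rho_\omega)$ is a state within trace distance $\eta$
of $\omega$. Write $\omega-\Phi(\rho_\omega)=\eta(\tau-\tau')$ with states
$\tau,\tau'$. Encode $\omega$ as $\rho_\omega\otimes\tau\otimes\tau'$, impose the
constraints on the first register, and add
$\eta\,I\otimes(R\otimes I-I\otimes R)$ to the objective. Values are now
preserved exactly. The size grows by a factor of at most $(\dim\X)^2$, and the
width and the error grow by at most $\eta$.

In particular, apply this with no constraints to the channel that prepares the
points of an $\eta$-net of $\PPT_d$. We get error $\eta$, width $1+\eta$ and
$\log D=O_\eta(d^4)$. So a power of $\log D$ must appear in
Theorem~\ref{thm:ppt}.

\section{Three-prover No-signaling Case}\label{sec:ns}

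A no-signaling strategy assigns a distribution of answer triples to every
question triple, including those that the verifier never asks. The marginal of
each set of provers must depend only on the questions of that set.

Put $\ell=2b$, $m=\ell2^b$ and $n=2^{4b}$. Consider the wrapped butterfly graph
on the $m$ vertices $(i,y)\in\mathbb{Z}_\ell\times\mathbb{F}_2^b$, where $i$ is
called the layer. The vertex $(i,y)$ is joined to $(i+1,y)$ and to
$(i+1,y+e_{i\bmod b})$, so there are $2m$ edges. Questions are vertices and
answers lie in $[n]$. The first prover owns the odd layers, the second owns the
nonzero even layers, and the third owns layer $0$.

The verifier picks a uniform edge, sends its endpoints to their two owners, and
sends a fixed question to the remaining prover. His view is the edge together
with the answers at its endpoints. Let $F_b$ be the set of distributions of this
view under no-signaling strategies, regarded as diagonal density operators. It
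is a linear image of a polytope with $\mathrm{poly}(n)$ variables and
constraints.

Split the layers into the three \emph{arcs} $[0,\ell/3)$, $[\ell/3,2\ell/3)$ and
$[2\ell/3,\ell)$. Put $\sgn(e)=-1$ if the edge $e$ joins different arcs, and
$\sgn(e)=1$ otherwise. Signs $z_u,z_v$ \emph{satisfy} $e=\{u,v\}$ if
$z_uz_v=\sgn(e)$. A table $x\in\{\pm1\}^{m\times n}$ turns the answer $s$ to
question $v$ into the sign $z_v=x_{v,s}$.

For $y,t\in\mathbb{F}_2^b$, let $C(y,t)$ be the walk that starts at $(0,y)$ and
adds $t_{i\bmod b}\,e_{i\bmod b}$ when leaving layer $i$. Each coordinate of $t$
is added twice, so this is a cycle with one vertex in each layer.

\begin{lemma}\label{lem:cycle}
For every table $x$, no-signaling strategy and cycle $C(y,t)$, the
probabilities of violating the $\ell$ edges of the cycle sum to at least $1$.
\end{lemma}

\begin{proof}
Let $v_i$ be the vertex in layer $i$, and let $\varphi_i$ be the probability of
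violating $\{v_i,v_{i+1}\}$ when it is asked. For $1\le i<\ell$ the vertices
$v_0,v_i$ have different owners. Let $\psi_i$ be the probability that
$z_{v_0}z_{v_i}$ differs from the product of the edge signs along
$v_0,\dots,v_i$. Then $\psi_1=\varphi_0$. For $1\le i\le\ell-2$ the vertices
$v_0,v_i,v_{i+1}$ have three different owners, so their answers have a joint
distribution, and $\psi_{i+1}\le\psi_i+\varphi_i$. The product of all the edge
signs is $-1$, so $\varphi_{\ell-1}=1-\psi_{\ell-1}$. Adding these relations
proves the lemma.
\end{proof}

The idea of the lower bound is that the weights $\pi(J)$ are fixed before the
objective is chosen. They cannot anticipate which cycles it will use.

\begin{proof}[Proof of Theorem~\ref{thm:ns}]
Let $\varepsilon=1/(64b^2)=1/(16\ell^2)$, suppose that $\log D\le2^{b/6}$, and
put $k=\lceil2^{b/6}\rceil+b$. Each $S\in[n]^m$ is a deterministic strategy, with
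view $\omega_S\in F_b$. The right side of~\eqref{eq:cond} is $O(b^42^{3b})$, so
Theorem~\ref{thm:lift} applies to the matrices $\sigma_{\omega_S}$ of
Lemma~\ref{lem:factor}. Fix the resulting weights $\pi(J)$.

\emph{The objectives.} Sample $M=\lceil2^b/(2\ell)\rceil$ cycles $C(y,t)$
independently and uniformly. Let $\C$ consist of those which share no vertex
with any other sample. Two samples meet with probability at most $\ell2^{-b}$,
so $\E|\C|\ge M/2\ge2^b/(4\ell)$. The objective $R_{\C,x}$ accepts if the chosen
edge lies on a cycle of $\C$ and is satisfied. By Lemma~\ref{lem:cycle},
\[
 \mu(R_{\C,x})\le\beta_\C:=\frac{|\C|(\ell-1)}{2m}+\varepsilon\le1 .
\]
Hence, for every $\C$, inequality~\eqref{eq:main} holds with $w=4r$ for
\[
 f_\C(z)=\beta_\C-\frac{1}{2m}\,\#\{\text{edges of $\C$ satisfied by $z$}\}.
\]

\emph{The pseudo-distributions.} On one cycle, let $z$ be constant on each arc.
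Give weight $1/4$ to each of the six nonconstant triples of values, and weight
$-1/4$ to each of the two constant triples. The $\ell_1$ norm is $2$. The
marginal on any two arcs is the uniform distribution on opposite values, and
all moments are $0$ or $\pm1$. Let $\nu_\C$ be the product of these over $\C$,
with uniform signs on the remaining vertices. Under $\nu_\C$ each edge of $\C$
is satisfied with probability $1$, so
\[
 \E\,\nu_\C[f_\C]=\varepsilon-\frac{\E|\C|}{2m}
 \le\varepsilon-\frac1{8\ell^2}=-\varepsilon .
\]

Fix $J$ with $|J|\le k$. Call a sampled cycle \emph{bad} if it contains a vertex
of $J$ in each of the three arcs, and let $Z$ be the number of bad samples.
Then $\norm{(\nu_\C)_J}_1\le2^Z$. The three gaps between such vertices sum to
$\ell$ and are each less than $2\ell/3$. So two of the vertices lie in layers at
cyclic distance $j$, where $2b/3\le j\le b$. For a random cycle, the position in
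one of these layers is uniform and independent of $t$, and the difference of the
two positions determines $j$ coordinates of $t$. A given such pair thus lies on
the cycle with probability at most $2^{-b-j}$, and each sample is bad with
probability at most $k^22^{-5b/3}$. As $M\le2^b$ and $k^22^{-2b/3}\le1$,
\[
 \E\negm_J(\nu_\C)\le\frac{(1+k^22^{-5b/3})^M-1}{2}\le k^22^{-2b/3}.
\]

Averaging~\eqref{eq:main} over $\C$ now gives
\[
 \frac1{64b^2}\le4r\Big(2k^22^{-2b/3}+\frac{32m^2}{n}+2^{-b}\Big)
 =O(r\,2^{-b/3}).
\]
Hence $r\ge2^{b/4}$ for large $b$.
\end{proof}

\section{Conclusions and Open Problems}\label{sec:concl}

In Framework~\ref{fw}, at quasi-polynomial size and fixed error below $1/2$, a
partial trace costs constant width while a partial transpose costs width
$d^{1-o(1)}$. Thus the gap between the two constraints does not come from a
poor choice of variables.

Several questions remain. We do not know whether a \emph{plain} formulation of
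$\PPT_d$ of polynomial size can reach width $d^{1+o(1)}$ for all objectives. We
do not know whether some linear program satisfies a tradeoff as strong as
Theorem~\ref{thm:ns} at constant error. Finally, our argument does not cover
algorithms that rescale the constraints according to the objective, or
width-independent methods such as~\cite{JY11}. It would be interesting to find
a model for these in which unconditional bounds can be proved.

\appendix

\section{Extended Preliminaries}\label{app}

\subsection{From Formulations to Factorizations}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
Put $\Lambda_\omega=B-\Psi(\rho_\omega)\ge0$. For any $R\in\R$ we have
\[
 \tr\Lambda_\omega=\ip{N_R(0,0)-N_R(I,0)}{\rho_\omega}\le2r .
\]
So $\sigma_\omega=\frac12\rho_\omega\oplus\frac1{4r}\Lambda_\omega$ is positive
semidefinite, has order $D$, and has trace at most $1$.

The payoff in the definition of $\mu(R)$ is $-\ip{N_R(\Pi,K)}{\rho}$. If
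$\mu(R)\le\beta$, the minimax theorem gives $\Pi$ and $K$ with
$P'=\beta I+N_R(\Pi,K)\ge0$. Also $P'\le2rI$, because $\beta\le1\le r$. The
definition of a formulation gives
\[
 \ip{P'}{\rho_\omega}=\beta-\ip{R}{\omega}-\ip{\Pi}{\Lambda_\omega}.
\]
Hence $P=2P'\oplus4r\Pi$ has the required properties.
\end{proof}

\subsection{The Lifting Theorem}

We use the following matrix Khintchine inequality~\cite[Theorem~4.1.1]{Tro15}.

\begin{fact}\label{fact:kh}
For Hermitian matrices $H_1,\dots,H_n$ of order $D'$ and independent uniform
signs $\xi_s$,
\[
 \E\,\Big\lVert\sum_s\xi_sH_s\Big\rVert
 \le\sqrt{2\ln(2D')}\ \Big\lVert\sum_sH_s^2\Big\rVert^{1/2}.
\]
\end{fact}

The next lemma handles one row of the table. It splits a random average into a
part that ignores the signs, a part of small norm, and a negative part of small
norm and small trace. Cutting an operator along its spectrum is a familiar
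device in min-entropy sampling~\cite{KR11}.

\begin{lemma}\label{lem:split}
Let $0\le X_1,\dots,X_n\le\tau I$ have order $D'$, and let $a>0$ satisfy
$a^2n\ge2\ln(2D')$. For uniform $\xi\in\{\pm1\}^n$ there is a decomposition into
positive semidefinite matrices
\[
 \frac1n\sum_s(1+\xi_s)X_s=X^0+X^+(\xi)-X^-(\xi),
\]
where $X^0$ does not depend on $\xi$. With $\bar X=\frac1n\sum_sX_s$, it
satisfies
\[
 \norm{X^0}\le\tau,\qquad \E\norm{X^\pm}\le2a\tau,\qquad
 \E\tr X^-\le\frac{\tr\bar X}{an}.
\]
If the $X_s$ have a common block diagonal form, then so do $X^0$ and $X^\pm$.
\end{lemma}

\begin{proof}
If $\tau=0$ take all parts to be zero. Otherwise put $t=a\tau$ and
$\Delta=\frac1n\sum_s\xi_sX_s$. Let $G=\min(\bar X,t)$, defined by functional
calculus, and set
\[
 X^0=\bar X-G,\qquad X^\pm=(G+\Delta)_\pm .
\]
The decomposition, the block structure and the bound on $X^0$ are immediate.
Fact~\ref{fact:kh} gives $\E\norm{\Delta}\le\tau\sqrt{2\ln(2D')/n}\le t$, so
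$\E\norm{X^\pm}\le2t$.

Let $Q$ project onto the eigenspaces of $\bar X$ with eigenvalue greater than
$t$. Put $Q^\perp=I-Q$ and $V=\frac12Q+Q^\perp$. Then
\[
 G=tQ+Q^\perp\bar XQ^\perp,\qquad
 \Delta=Q^\perp\Delta Q^\perp+Q\Delta V+V\Delta Q .
\]
Completing the square gives
\[
 G+\Delta=Q^\perp(\bar X+\Delta)Q^\perp
  +\frac1t(tQ+Q\Delta V)^*(tQ+Q\Delta V)-\frac1tV\Delta Q\Delta V .
\]
The first term is positive semidefinite because $1+\xi_s\ge0$, and so is the
second. Taking the inner product with the projection onto the negative
eigenspace of $G+\Delta$, we find
\[
 \tr X^-\le\frac1t\tr(V\Delta Q\Delta V)\le\frac1t\tr\Delta^2 .
\]
Finally, $\E\Delta^2=n^{-2}\sum_sX_s^2\le\tau\bar X/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lift}]
Let $x$ be a uniform table with rows $x_1,\dots,x_m$. We will decompose
\[
 Y(x)=\E_{S}\Big[\prod_{u=1}^m(1+x_{u,s_u})\;\sigma_S\Big],
\]
where $S$ is uniform in $[n]^m$. Put $a=1/(16m)$. Then~\eqref{eq:cond} says that
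$a^2n\ge2\ln(2Dn^m)$.

\emph{The decomposition.} For a word $\gamma\in\{0,+,-\}^v$, let $J(\gamma)$ be
the set of its nonzero positions. Let $\sgn(\gamma)$ be $-1$ if it has an odd
number of minus signs, and $1$ otherwise. By induction on $v$ we construct
matrices $X_\gamma(s_{v+1},\dots,s_m)\ge0$ of order $D$. They depend on $x$ only
through the rows in $J(\gamma)$, and satisfy
\[
 \E_{s_1,\dots,s_v}\Big[\prod_{u\le v}(1+x_{u,s_u})\;\sigma_S\Big]
 =\sum_{\gamma\in\{0,+,-\}^v}\sgn(\gamma)\,X_\gamma(s_{v+1},\dots,s_m).
\]
Let $\tau_\gamma$ be the maximum norm and $\theta_\gamma$ the average trace of
$X_\gamma$ over $(s_{v+1},\dots,s_m)$. For the empty word take
$X_\varnothing(S)=\sigma_S$, so that $\tau_\varnothing,\theta_\varnothing\le1$.

Given $\gamma$ of length $v<m$, fix $x_1,\dots,x_v$. Apply the construction of
Lemma~\ref{lem:split} with $\tau=\tau_\gamma$, $\xi=x_{v+1}$ and
\[
 X_s=\bigoplus_{s_{v+2},\dots,s_m}X_\gamma(s,s_{v+2},\dots,s_m).
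\]
These matrices have order at most $Dn^m$. The blocks of $X^0,X^+,X^-$ define
$X_{\gamma0},X_{\gamma+},X_{\gamma-}$, and the identity above extends to $v+1$.
The family $X_{\gamma0}$ is determined by the family $X_\gamma$, while
$X_{\gamma\pm}$ also uses $x_{v+1}$. So the dependence on the rows is as claimed.

\emph{The weights.} Taking expectations over $x_{v+1}$ alone, the lemma gives
\[
 \tau_{\gamma0}\le\tau_\gamma,\qquad
 \E\tau_{\gamma\pm}\le2a\tau_\gamma,\qquad
 \E\theta_{\gamma-}\le\frac{\theta_\gamma}{an},\qquad
 \E[\theta_{\gamma0}+\theta_{\gamma+}-\theta_{\gamma-}]=\theta_\gamma .
\]
Iterating, for words of length $m$ and expectations over all of $x$, we obtain
\[
 \E\tau_\gamma\le(2a)^{|J(\gamma)|},\qquad
 \sum_\gamma\sgn(\gamma)\,\E\theta_\gamma=\theta_\varnothing,\qquad
 \sum_\gamma\E\theta_\gamma\le\Big(1+\frac2{an}\Big)^m\theta_\varnothing
 \le\Big(1+\frac{64m^2}{n}\Big)\theta_\varnothing .
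\]
The last step uses $2m/(an)=32m^2/n\le1/2$. Let $Y_J^\pm(x)$ be the sum of
$X_\gamma$ over the words of length $m$ with $J(\gamma)=J$ and
$\sgn(\gamma)=\pm1$. Then $Y=\sum_J(Y_J^+-Y_J^-)$. Define
$\pi^\pm(J)=\E\tr Y_J^\pm$. The third relation above gives $\sum_J\pi(J)\le2$.
Subtracting the second from it gives $\sum_J\pi^-(J)\le32m^2/n$. There are
$2^{|J|}$ words with $J(\gamma)=J$, so the first gives
$\pi(J)\le2^{|J|}D(2a)^{|J|}=D(4m)^{-|J|}$. This proves~\eqref{eq:weights}.

\emph{The juntas.} For $z\in\{\pm1\}^m$, let $z\cdot x$ be the table with rows
$z_ux_u$. For fixed $S$, the factor $\prod_u(1+x_{u,s_u})$ has mean $1$ over $x$.
It vanishes unless $x_S=(1,\dots,1)$, in which case $(z\cdot x)_S=z$. Therefore
\[
 f(z)=\E_x\ip{P_{z\cdot x}}{Y(x)}=\E_x\ip{P_x}{Y(z\cdot x)} .
\]
Set $g_J^\pm(z)=\E_x\ip{P_x}{Y_J^\pm(z\cdot x)}$. This depends only on the
coordinates of $z$ in $J$. Since $z\cdot x$ is uniform, it lies between $0$ and
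$w\pi^\pm(J)$.

\emph{The inequality.} For $|J|\le k$ we use
\[
 \nu[g_J^--g_J^+]\le w\pi^-(J)\big(1+\negm_J(\nu)\big)+w\pi^+(J)\negm_J(\nu).
\]
Summed over these sets, this gives at most the first two terms
of~\eqref{eq:main}. For the other sets we use $\norm{\nu_J}_1\le2^{|J|}$, which
gives
\[
 \sum_{|J|>k}\nu[g_J^--g_J^+]\le w\sum_{j>k}\binom mj2^jD(4m)^{-j}
 \le wD\,2^{-k}.\qedhere
\]
\end{proof}

\subsection{Local Distributions on Ramanujan Graphs}

\begin{fact}[\cite{LPS88}]\label{fact:lps}
Let $p,q\equiv1\pmod4$ be primes such that $p$ is a square modulo $q$ and $q$ is
sufficiently large in terms of $p$. There is a $(p+1)$-regular graph on
$q(q^2-1)/2$ vertices with girth at least $2\log_pq$ and least eigenvalue at
least $-2\sqrt p$.
\end{fact}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
Fix a prime $p\equiv1\pmod4$ with $2\sqrt p\le\eta(p+1)$. Fix $0<\theta<1$ and
$\zeta>0$ with $\frac2\pi\arcsin\frac{\theta}{1+\zeta}\ge1-2\eta$. For a
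sufficiently large $C_1=C_1(\eta)$, the integer $L=\lceil C_1\log k\rceil$
satisfies
\begin{equation}\label{eq:L}
 (k^2L)^{1/L}\le\theta^{-1/2},\qquad
 \frac{k\,\theta^{L/2}}{1-\sqrt\theta}\le\zeta .
\end{equation}
By the prime number theorem for arithmetic progressions, we may also assume
that there is a prime $q\equiv1\pmod{4p}$ with $p^L<q\le2p^L$. Quadratic
reciprocity shows that $p$ is a square modulo $q$. Fact~\ref{fact:lps} now gives
a graph with $m\le8p^{3L}\le k^{C_0}$ vertices, girth greater than $2L$, and the
required eigenvalue bound. By the girth condition, two vertices are joined by
at most one non-backtracking walk of length at most $L$, and this walk is their
shortest path.

Define $\Sigma_{uv}=(-\theta)^{\mathrm{dist}(u,v)}$ if
$\mathrm{dist}(u,v)\le L$, and $\Sigma_{uv}=0$ otherwise. We claim that
$\Sigma_J+\zeta I\ge0$ for every principal submatrix with $|J|\le k$.

Let $H$ be the subgraph formed by $J$ and the shortest paths of length at most
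$L$ between its vertices. It has at most $k^2L$ vertices. Let $U_j$ be the
symmetric matrix that counts non-backtracking walks of length $j$ in $H$. Given
its endpoints, such a walk is determined by its positions at times
$L,2L,\dots$. By~\eqref{eq:L}, the entries of $U_j$ are therefore at most
$(k^2L)^{j/L}\le\theta^{-j/2}$. So $U(y)=\sum_{j\ge0}y^jU_j$ converges uniformly
for $|y|\le\theta$.

Let $\Lambda$ be the diagonal matrix of degrees in $H$. Extending a walk by one
step gives $U_1^2=U_2+\Lambda$ and $U_jU_1=U_{j+1}+U_{j-1}(\Lambda-I)$ for
$j\ge2$. These relations yield the standard identity
\[
 U(y)\big(I-yU_1+y^2(\Lambda-I)\big)=(1-y^2)I .
\]
Thus $U(y)$ is symmetric, continuous and invertible on $[-\theta,0]$. Since
$U(0)=I$, the matrix $U(-\theta)$ is positive definite. Restricted to $J$, its
terms with $j\le L$ sum to $\Sigma_J$. The remaining terms have entries at most
$\theta^{L/2}/(1-\sqrt\theta)$ in total, and hence norm at most $\zeta$
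by~\eqref{eq:L}. This proves the claim.

For each $|J|\le k$, take the signs of a centered Gaussian vector with
covariance $\Sigma_J+\zeta I$. These distributions are consistent under taking
marginals. Let $\nu$ be the function whose moments of order at most $k$ are
theirs and whose higher moments are zero. It is a pseudo-distribution with
these marginals, so $\negm_J(\nu)=0$ for $|J|\le k$. The two Gaussians on an edge
have correlation $-\theta/(1+\zeta)$. Their signs therefore differ with
probability $\frac12+\frac1\pi\arcsin\frac{\theta}{1+\zeta}\ge1-\eta$.
\end{proof}

\end{document}
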